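# The power and limitations of constant-depth experiments for learning quantum dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incoherent learner studies an unknown unitary by preparing inputs, measuring outputs, and processing the classical record. Jerbi et al. showed that deep measurements let it learn every efficiently representable unitary, whereas product inputs and product measurements can require exponentially many calls. We prove that one layer of two-qubit gates on each side of the target removes this obstruction. With two layers, any $G$-gate unitary is learned to Hilbert-Schmidt cost $\epsilon$ from $\widetilde O(G/\epsilon)$ calls, without ancillas or adaptivity. Up to a logarithm, this is optimal for experiments of any depth that call the target once. We also extend the no-go theorem to entangling measurements and adaptive learners. With product inputs and measurement light cones of size $\ell$, distinguishing two known circuits can require $\exp(n/2^{O(\ell)})$ calls. A similar bound holds for shallow entangled inputs when all gates are geometrically local.

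## I. Introduction

To learn a quantum process on one platform and reproduce it on another, it is convenient to exchange only classical data. The quantum effort is then confined to preparing inputs and measuring outputs. This paper asks how simple those two operations can be.

Jerbi et al. [1] gave two contrasting answers. With product inputs and global Clifford measurements, an $n$-qubit unitary made of $G$ gates can be learned to cost $\epsilon$ from $\widetilde O(nG^2/\epsilon^4)$ calls. With product inputs and product measurements, low-entangling unitaries remain learnable, but some linear-depth circuits need $2^{\Omega(n)}$ calls. They interpreted the second result as a limitation of shallow measurements.

Both sides have since advanced. Zhao et al. [2] reduced the number of calls to $\widetilde O(G/\epsilon)$ with ancillas and $\widetilde O(G/\epsilon^2)$ without, still using global Clifford measurements. (Our $\epsilon$ corresponds to the square of their distance.) Shallow targets can be learned in polynomial time [3]. Low-depth designs can replace global Cliffords, at depth $O(\log n)$ on a line or $O(\log\log n)$ with all-to-all connectivity [4, 5]. Recent constant-depth constructions [6] start from circuits with order $\log n$ entangling gates per qubit and need extra resources, such as ancillas, to compress them. For *states* some such cost is unavoidable: Du et al. [7] exhibit orthogonal pure states that constant-depth readout circuits cannot efficiently distinguish.

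Here we show that unitaries behave differently. Prepare Bell pairs on a random matching of the qubits, apply the target, and measure Bell pairs on an independent matching. This learns every efficiently representable unitary from polynomially many calls. Using three-qubit GHZ states instead gives the nearly optimal number of calls. The protocol needs fewer than $n$ two-qubit gates on each side of the target.

We then strengthen the negative result of Ref. [1]. Without ancillas or feed-forward, constant depth fails if the inputs are product states, and it fails if all gates are local on a lattice. The protocol therefore needs both its entangled inputs and its long-range connectivity. All our results concern the number of calls; the classical training is not efficient in general.

## II. Background

Let $d=2^n$. As in Ref. [1], the quality of a model $V$ for a target $U$ is measured by the Hilbert-Schmidt cost
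$$
C_{\rm HST}(U,V)=1-\frac{|\mathrm{Tr}[U^\dagger V]|^2}{d^2}.
$$
This is the infidelity of the two Choi states, so its square root satisfies the triangle inequality.

An *experiment* prepares an input, calls $U$ once, and measures. Only classical information survives between experiments. A learner is *adaptive* if it chooses each experiment using the results of earlier ones. We reserve *feed-forward* for choices that depend on outcomes within the same experiment. Depth counts layers of two-qubit gates.

## III. Results

### A. Bell and GHZ experiments

Split the qubits at random into groups of size $k\in\{2,3\}$, leaving between one and $k$ qubits on their own. Take the Bell or GHZ basis on each group, and rotate every qubit by a random Clifford gate. Each experiment uses a random element of one such basis as its input and measures in another, drawn independently.

**Theorem 1 (Power of incoherent learning at constant depth (informal)).** *Every unitary made of $G$ two-qubit gates can be learned to cost $\epsilon$ from*

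- *$O(G\log(nG/\epsilon)/\epsilon)$ GHZ experiments, which have depth two on each side, or*
- *$O(n^2G\log(nG/\epsilon)/\epsilon)$ Bell experiments, which have depth one on each side.*

*For an arbitrary target and any finite set $\mathcal V$ of models, $O(\log(2|\mathcal V|)/\epsilon^2)$ GHZ experiments estimate all their costs to additive error $\epsilon$.*

Appendix B contains the formal statement, a guarantee for targets outside the model class, and an $\Omega(G/\epsilon)$ lower bound for arbitrary experiments.

The reason for the gain is that a unitary can be randomized from both sides. Let $M=\mathbb E\,\psi^{\otimes3}$ be the third moment of the random input state $\psi$. The statistical fluctuations are controlled by quantities of the form
$$
\mathrm{Tr}[MWMW^\dagger]\le \mathrm{Tr}[M^2],\qquad W\text{ unitary}.
$$
The target has disappeared from the right-hand side, which is the frame potential of the ensemble. We therefore need only a small frame potential, a weaker property than being an approximate design. We prove that $d^3\,\mathrm{Tr}[M^2]$ is $O(n^2)$ for Bell pairs and $O(1)$ for GHZ triples.

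Our cost estimator follows the classical shadow method [9], in its Pauli-invariant [10] and process [11] forms. Ippoliti [12] studied Bell and GHZ bases for estimating Pauli observables of states. Computing frame potentials from intersections of stabilizer groups follows Kueng and Gross [13].

### B. Product inputs and local circuits

**Theorem 2 (Limit of incoherent learning with product inputs (informal)).** *For every $\ell$ there are two orthogonal unitaries with $2^{O(\ell)}n$ gates whose discrimination requires $\exp(n/2^{O(\ell)})$ calls. This holds for adaptive learners that know both candidates, use arbitrary product inputs, and measure through ancilla-free circuits with light cones of size $\ell$ and arbitrary connectivity.*

Depth $D$ gives $\ell\le2^D$. The bound is thus $2^{\Omega(n)}$ at every constant depth, and $\exp(n^{\Omega(1)})$ up to depth $\log_2\log n-O(1)$.

**Theorem 3 (Limit of incoherent learning with local circuits (informal)).** *On a lattice of fixed dimension $\nu$, suppose inputs and measurements both use ancilla-free nearest-neighbor circuits of depth $D$. Then the conclusion of Theorem 2 holds with $D^\nu$ in place of $\ell$.*

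Inserting the logarithmic-depth shadows of Ref. [4] into the algorithm of Ref. [1] gives polynomial sample complexity with product inputs. The thresholds are therefore $\ell=\Theta(\log n)$ in Theorem 2 and, on a line, $D=\Theta(\log n)$ in Theorem 3.

Both proofs, given in Appendix C, hide a relative sign between two branches that every allowed measurement tells apart. This mechanism appears in Refs. [1, 7, 8], and the use of a superposition of many product states is inspired by Gupta, He and O'Donnell [8]. The additional difficulty for unitaries is that the sign must stay hidden for every input the learner may choose.

The measurement class of Theorem 2 and that of the formal no-go theorem in Ref. [1] both contain all tensor products of single-qubit POVMs, but neither contains the other. Theirs consists of POVMs with product rank-one effects, which includes feed-forward and excludes entangled effects. Their theorem is stated for adaptive learners. However, its proof bounds the exceptional targets along one fixed sequence of settings and then applies that bound to all branches of a strategy at once, a step that is justified only without adaptivity. Our bounds hold for every allowed experiment on one fixed pair, so adaptivity causes no difficulty.

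## IV. Discussion

Measurement depth alone does not decide whether general dynamics can be learned incoherently. The same GHZ measurements need exponentially many calls with product inputs and a nearly optimal number with GHZ inputs. This is consistent with the state lower bounds of Ref. [7], because a small Hilbert-Schmidt cost does not determine the output on any one prescribed input.

We have not determined the smallest overhead achievable with Bell pairs. Our lower bounds do not cover ancillas or feed-forward, and our upper bounds assume noiseless preparation and measurement.

# Supplementary Material

## Appendix A: Preliminaries

We write $\psi=|\psi\rangle\langle\psi|$, and $\|\cdot\|_F$ is the Frobenius norm. Pauli strings are elements of $\mathcal P^n$, where $\mathcal P=\{I,X,Y,Z\}$, and are multiplied modulo phases.

For distributions $p,q$, let $\mathrm{TV}$ be the total variation distance, and put
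$$
H^2(p,q)=\sum_x(\sqrt{p_x}-\sqrt{q_x})^2,\qquad \mathrm{BC}(p,q)=\sum_x\sqrt{p_xq_x}.
$$
The coefficient BC is multiplicative over independent coordinates, cannot decrease when coordinates are discarded, and is at most $e^{-\mathrm{TV}^2/2}$. We use three further standard results.

**Fact A.1 (Robust selection [14]).** Let $\mathcal Q$ be a finite set of distributions and $\delta\le1/2$. From $N$ independent samples of any distribution $p$, one can select $\hat q\in\mathcal Q$ such that, with probability at least $1-\delta$,
$$
H^2(p,\hat q)=O\Big(\min_{q\in\mathcal Q}H^2(p,q)+\frac{\log(|\mathcal Q|/\delta)}N\Big).
$$

**Fact A.2 (Large powers [15]).** Let $A$ be a fixed polynomial with nonnegative coefficients and $A(0)>0$, whose exponents have greatest common divisor one. If $w/m$ stays in a compact subinterval of $(0,\deg A)$, then uniformly for large $m$,
$$
[x^w]A(x)^m=\Theta\big(A(\zeta)^m\zeta^{-w}/\sqrt m\big).
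$$
Here $\zeta$ solves $\zeta A'(\zeta)/A(\zeta)=w/m$ and stays in a compact subset of $(0,\infty)$.

**Fact A.3 (Concentration [16]).** Let $f$ be a real function on $Q\times Q$ unitaries, $Q\ge4$, that is $2$-Lipschitz in Frobenius norm. Under Haar measure, $\Pr[f\le\mathbb Ef-u]\le e^{-\Omega(Qu^2)}$.

## Appendix B: The power of constant-depth experiments

### 1. Summary of the algorithms

Fix $k\in\{2,3\}$. Put $m=\lfloor(n-1)/k\rfloor$ and $r=n-km\in\{1,\dots,k\}$. A random basis is drawn as follows.

1. On each of $m$ groups of $k$ qubits, take the joint eigenbasis of $X^{\otimes k}$ and the $Z_iZ_{i+1}$. On the other $r$ qubits, take the computational basis.
2. Apply an independent uniform Clifford gate to every qubit.
3. Relabel the qubits by a uniform permutation.

Preparing an element of this basis, or measuring in it, takes $k-1$ layers of CNOT gates. The permutation only decides where those gates act.

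Let $\mu$ be the law of a uniform element of a random basis. An experiment prepares $\psi\sim\mu$, applies $U$, and measures in an independent random basis, obtaining the basis state $\phi$. The record $(\psi,\phi)$ has density
$$
f_U(\psi,\phi)=d\,|\langle\phi|U|\psi\rangle|^2
$$
with respect to $\mu\otimes\mu$. Expectations over $(\psi,\phi)$ below are taken under $\mu\otimes\mu$.

Let $L$ be the group of $d$ Pauli strings that are diagonal in the random basis. Define
$$
p(P)=\Pr[P\in L],\qquad \lambda=d\min_Pp(P),\qquad M=\mathbb E\,\psi^{\otimes3},\qquad F=d^3\,\mathrm{Tr}[M^2].
$$
To *learn* $U$, apply Fact A.1 to the densities $f_V$ of the candidate models. To *estimate* $1-C_{\rm HST}(U,V)$, take a median of means of
$$
Y_V(\psi,\phi)=d\,\mathrm{Tr}[\Lambda(\phi)V\Lambda(\psi)V^\dagger],
$$
where $\Lambda$ is the linear map with $\Lambda(P)=P/(d\,p(P))$.

### 2. Sample complexity analysis

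We first show that $\lambda$ and $F$ govern both algorithms, and then bound them. Write $H(U,V)$ for the distance $H$ between the laws of the record under $U$ and under $V$.

**Lemma B.1 (Two-sided randomization).** *If $\lambda>0$, then for all unitaries $U,V$,*
$$
\frac{\lambda^4}{8F}\,C_{\rm HST}(U,V)\le H^2(U,V)\le2\,C_{\rm HST}(U,V).\tag{B1}
$$
*When the target is $U$, the variable $Y_V$ has mean $1-C_{\rm HST}(U,V)$ and second moment at most $F/\lambda^4$.*

*Proof.* Abbreviate $C=C_{\rm HST}(U,V)$, and let $R^U_{QP}=\mathrm{Tr}[QUPU^\dagger]/d$. Expanding in Pauli strings gives
$$
f_U=\sum_{P,Q}R^U_{QP}\langle P\rangle_\psi\langle Q\rangle_\phi,\qquad \sum_{P,Q}R^U_{QP}R^V_{QP}=|\mathrm{Tr}[U^\dagger V]|^2 .
$$
Averaging first over the elements of a basis shows that $\mathbb E\langle P\rangle_\psi\langle P'\rangle_\psi=\delta_{PP'}\,p(P)$. Hence
$$
\mathbb E(f_U-f_V)^2=\sum_{P,Q}p(P)p(Q)\,(R^U_{QP}-R^V_{QP})^2\ge2\lambda^2C.\tag{B2}
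$$

Choose the phase of $V$ so that $\mathrm{Tr}[U^\dagger V]\ge0$. Put $\Delta=U-V$, $a=\sqrt d\langle\phi|U|\psi\rangle$ and $b=\sqrt d\langle\phi|V|\psi\rangle$. Since $\mathbb E\psi=I/d$,
$$
H^2=\mathbb E(|a|-|b|)^2\le\mathbb E|a-b|^2=\|\Delta\|_F^2/d=2(1-\sqrt{1-C})\le2C .
$$

Every Pauli string permutes the states of each basis, so $M$ commutes with every $P^{\otimes3}$. The partial trace of $M^2$ over its last two factors therefore commutes with all Pauli strings and equals $\mathrm{Tr}[M^2]\,I/d$. For $W=\Delta\otimes U\otimes U$, it follows that
$$
\|MW\|_F^2=\|MW^\dagger\|_F^2=\mathrm{Tr}[M^2]\,\|\Delta\|_F^2/d .
$$
By Cauchy–Schwarz,
$$
\mathbb E|a-b|^2|a|^4=d^3\,\mathrm{Tr}[MWMW^\dagger]\le F\|\Delta\|_F^2/d\le2FC .
$$
The same bound holds with $|b|^4$ in place of $|a|^4$. Using $(|a|+|b|)^4\le8(|a|^4+|b|^4)$, we obtain
$$
\mathbb E(f_U-f_V)^2\le\mathbb E\Big[\big||a|-|b|\big|\cdot|a-b|\,(|a|+|b|)^2\Big]\le H\sqrt{32FC}.
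$$
Together with (B2), this proves (B1).

The same Pauli expansion gives $\mathbb E f_UY_V=d^{-2}\sum_{P,Q} R^U_{QP}R^V_{QP}=1-C$. Finally, let $\widetilde M=(\mathrm{id}\otimes\Lambda\otimes\Lambda)(M)$ and $W'=U\otimes V\otimes V$. The map $\Lambda$ is diagonal in the Pauli basis with eigenvalues in $(0,1/\lambda]$, so
$$
\mathbb Ef_UY_V^2=d^3\,\mathrm{Tr}[\widetilde MW'\widetilde MW'^\dagger]\le d^3\|\widetilde M\|_F^2\le F/\lambda^4.\qquad\square
$$

**Lemma B.2 (Every Pauli string is visible).** *For $k=2$ and $k=3$, $\lambda$ is at least a positive constant independent of $n$.*

*Proof.* The number of strings of weight $w$ in $L$ is $a_w=[x^w]A(x)^m(1+x)^r$, where
$$
A(x)=1+3x^2\quad(k=2),\qquad A(x)=1+3x^2+4x^3\quad(k=3).
$$
By symmetry, $p(P)$ depends only on the weight $w$ of $P$. Thus $d\,p(P)=a_w/b_w$, where
$$
b_w=2^{-n}\binom nw3^w=[x^w]B(x)^n,\qquad B(x)=\frac{1+3x}2 .
$$
Since $r\ge1$, we have $a_w\ge1$ for all $0\le w\le n$. It therefore suffices to treat large $n$. Fix a small constant $\eta>0$, and let $h_2$ be the binary entropy.

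*Case $w\le\eta n$.* Here $b_w\le2^{(h_2(\eta)-1)n}3^{\eta n}\le1\le a_w$.

*Case $w\ge(1-\eta)n$.* A string of weight $w$ in $L$ has full weight on at least $m-\eta n$ groups. Each group has $k+1$ full-weight elements, so $a_w\ge(k+1)^{m-\eta n}$. Also $b_w\le2^{h_2(\eta)n}(3/2)^n$. Because $(k+1)^{1/k}>3/2$, we get $a_w\ge b_w$ for small $\eta$ and large $n$.

*Remaining weights.* Let $w'$ be the even number in $\{w-1,w\}$. Apply Fact A.2, in the variable $x^2$ when $k=2$. For some $\zeta$ in a fixed compact subset of $(0,\infty)$,
$$
a_w\ge[x^{w'}]A(x)^m=\Omega\big(A(\zeta)^m\zeta^{-w}/\sqrt n\big).
$$
The number $b_w\zeta^w/B(\zeta)^n$ is a binomial probability with parameter bounded away from $0$ and $1$, so it is $O(1/\sqrt n)$. Moreover, $A(x)-B(x)^k$ equals $3(1-x)^2/4$ for $k=2$ and $(1-x)^2(7+5x)/8$ for $k=3$. Hence $B(\zeta)^n=O(A(\zeta)^m)$, and $b_w=O(a_w)$. $\square$

**Lemma B.3 (Frame potentials).** *$F=O(n^2)$ for $k=2$, and $F=O(1)$ for $k=3$.*

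*Proof.* **Reduction to five dimensions.** For states in two bases with groups $L,L'$,
$$
d|\langle\phi|\psi\rangle|^2=\sum_{P\in L\cap L'}\langle P\rangle_\psi\langle P\rangle_\phi .
$$
The summand is a character of $L\cap L'$, and this character is uniform when $\phi$ is uniform in its basis. The sum is thus $|L\cap L'|$ with probability $1/|L\cap L'|$, and zero otherwise. Consequently
$$
F=\mathbb E\big(d|\langle\phi|\psi\rangle|^2\big)^3=\mathbb E|L\cap L'|^2=\sum_{P,Q}\Pr[P,Q\in L]^2=\|g\|^2 .
$$
Here $g=d^2\Pr[P,Q\in L]$ is the density of a uniform pair of elements of the random group $L$. Densities and norms refer to the uniform probability measure on $(\mathcal P^2)^n$.

The single-qubit Cliffords permute $X,Y,Z$ arbitrarily. They have five orbits on $\mathcal P^2$, represented by $(I,I)$, $(X,I)$, $(I,X)$, $(X,X)$, $(X,Z)$, of sizes $1,3,3,3,6$. Let $\mathcal H\cong\mathbb C^5$ be the space of functions constant on these orbits. Averaging over Cliffords projects each tensor factor onto $\mathcal H$. Averaging over permutations applies the projector $\Pi_n$ onto symmetric tensors. Thus
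$$
g=\Pi_n\big(g_k^{\otimes m}\otimes g_1^{\otimes r}\big),
$$
where $g_j\in\mathcal H^{\otimes j}$ is the density for one randomly rotated group of $j$ qubits. We have $\|g_1\|^2\le4$ and $\Pi_n\le\Pi_{km}\otimes I$, so
$$
F\le64\,\|\Pi_{km}\,g_k^{\otimes m}\|^2.\tag{B3}
$$

**Bell pairs.** The Bell group is $\{P\otimes P:P\in\mathcal P\}$. Hence $g_2=\sum_{j=1}^5e_j\otimes e_j$ for a real orthonormal basis $(e_j)$ of $\mathcal H$. The inner product of $g_2^{\otimes m}$ with a permuted copy is $5$ to the number of loops in the union of the two matchings.

Reveal the random matching one edge at a time. With $2j+2$ endpoints left, the next edge closes a loop with probability $1/(2j+1)$, whatever happened before. Therefore
$$
\|\Pi_{2m}\,g_2^{\otimes m}\|^2=\prod_{j=0}^{m-1}\frac{2j+5}{2j+1}=\frac{(2m+1)(2m+3)}3 .
$$

**GHZ triples.** Let $T(h)=\langle g_3,h^{\otimes3}\rangle$ for $h\in\mathcal H$. The usual integral formula for the symmetric projector gives
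$$
\|\Pi_{3m}\,g_3^{\otimes m}\|^2=\binom{3m+4}4\int|T(h)|^{2m}\,dh,\tag{B4}
$$
where $dh$ is the uniform probability measure on the unit sphere of $\mathcal H$. We show that the integral is $O(m^{-4})$.

Encode a pair of single-qubit Paulis by its $X$-exponents $x\in\mathbb F_2^2$ and its $Z$-exponents $z\in\mathbb F_2^2$. The orbit of the pair is determined by the span of $x$ and $z$. Let $h$ take the value $a$ on the zero span, $b_1,b_2,b_3$ on the three lines, and $c$ on the whole plane. Then
$$
16\|h\|^2=|a|^2+3\sum_j|b_j|^2+6|c|^2 .
$$
A uniform pair from the GHZ group has a common uniform $x$ on its three qubits, and independently, uniform $z_1,z_2,z_3$ with sum zero. So $T(h)=\mathbb E\prod_ih(x,z_i)$. Conditioned on $x=0$, this expectation is $(a^3+3a\sum_j b_j^2+6b_1b_2b_3)/16$. Conditioned on $x$ spanning line $j$, it is $(b_j^3+3b_jc^2)/4$. Thus
$$
64\,T=a^3+3a\sum_jb_j^2+6b_1b_2b_3+4\sum_jb_j^3+12c^2\sum_jb_j .
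$$

Put $\omega=e^{2\pi i/3}$, $b_+=\sum_jb_j$ and $t=(a-b_+)/4$, and change coordinates to
$$
s=\frac{a+b_+}4,\qquad u_\pm=t\pm\frac{i\sqrt3}2c,\qquad v_\pm=\frac{b_1+\omega^{\pm1}b_2+\omega^{\pm2}b_3}2 .
$$
Then
$$
\|h\|^2=\frac{|s|^2}2+\frac{|u_+|^2+|u_-|^2+|v_+|^2+|v_-|^2}4,
$$
$$
T=\frac{s^3}3+\frac s2(u_+u_-+v_+v_-)+\frac{u_+^3+u_-^3+v_+^3+v_-^3}{12}.\tag{B5}
$$
To check (B5), substitute
$$
u_+u_-=t^2+\tfrac34c^2,\qquad u_+^3+u_-^3=2t^3-\tfrac92tc^2,
$$
$$
8v_+v_-=3\sum_jb_j^2-b_+^2,\qquad 8(v_+^3+v_-^3)=2\sum_jb_j^3-3\sum_{i\ne j}b_i^2b_j+12b_1b_2b_3 .
$$

On the unit sphere, set
$$
\sigma=|s|,\qquad \rho_1^2=\tfrac12(|u_+|^2+|u_-|^2),\qquad\rho_2^2=\tfrac12(|v_+|^2+|v_-|^2),
$$
and $\rho^2=\rho_1^2+\rho_2^2=2-\sigma^2$. By symmetry assume $\rho_1\ge\rho_2$. Write $|u_+u_-|+|v_+v_-|=\theta\rho^2$ with $\theta\in[0,1]$. Factoring a sum of cubes gives $|u_+|^3+|u_-|^3\le2\rho_1(2\rho_1^2-|u_+u_-|)$, and likewise for $v_\pm$.

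Let $S\ge|T|$ be the sum of the moduli of the monomials in (B5). Then
$$
\begin{aligned}
S&\le\frac{\sigma^3}3+\frac{\theta\sigma\rho^2}2+\frac{(2-\theta)\rho_1\rho^2}6\\
&\le\theta\,\gamma(\sigma)+(1-\theta)\frac{\sigma^3+\rho^3}3-\frac{(\rho-\rho_1)\rho^2}6,
\end{aligned}\tag{B6}
$$
where $\gamma(\sigma)=\sigma^3/3+\sigma\rho^2/2+\rho^3/6$. Along $\rho^2=2-\sigma^2$ we have $\gamma'=\rho(\rho-\sigma)/2$. So $\gamma$ has its unique maximum at $\sigma=1$, with $\gamma(1)=1$ and $\gamma''(1)=-1$. It follows that $\gamma(\sigma)\le1-\Omega((\sigma-1)^2)$. Also $(\sigma^3+\rho^3)/3\le2\sqrt2/3<1$. In particular, $|T|\le S\le1$.

Suppose that $|T|\ge1-\eta$ with $\eta$ small. Then (B6) forces
$$
1-\theta=O(\eta),\qquad\sigma=1+O(\sqrt\eta),\qquad\rho-\rho_1=O(\eta).
$$
Hence $|v_\pm|=O(\sqrt\eta)$. Since $(|u_+|-|u_-|)^2\le2(1-\theta)\rho^2$, we also get $|u_\pm|=1+O(\sqrt\eta)$. Furthermore,
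$$
\eta\ge S-|T|=\sum_y|y|\,\big(1-\cos(\arg y-\arg T)\big),
$$
where $y$ runs over the monomials in (B5). So the arguments of $s^3,u_+^3,u_-^3$ agree to within $O(\sqrt\eta)$.

Thus $(s,u_+,u_-,v_+,v_-)$ is within $O(\sqrt\eta)$ of one of the circles $e^{i\varphi}(1,\omega^j,\omega^{j'},0,0)$, or of their images under $u\leftrightarrow v$. These are finitely many circles in a sphere of real dimension nine. Therefore $\Pr[|T|\ge1-\eta]=O(\eta^4)$, and enlarging the constant extends this to all $\eta\le1$. Finally,
$$
\int|T|^{2m}dh=\int_0^12m(1-\eta)^{2m-1}\Pr[|T|\ge1-\eta]\,d\eta=O(m^{-4}).
$$
Equations (B3) and (B4) now give $F=O(1)$. $\square$

The next statement is the formal version of Theorem 1.

**Theorem B.4 (Learning with Bell and GHZ experiments).** *Let $K=n^2$ for $k=2$ and $K=1$ for $k=3$. Let $\epsilon,\delta\in(0,1/2)$, let $U$ be any $n$-qubit unitary, and fix a finite set $\mathcal V$ of unitaries. Each of the following can be done with probability at least $1-\delta$.*

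*(a) Estimate $C_{\rm HST}(U,V)$ to within $\epsilon$ for all $V\in\mathcal V$, using $O(K\log(|\mathcal V|/\delta)/\epsilon^2)$ calls.*

*(b) Using $O(K\log(|\mathcal V|/\delta)/\epsilon)$ calls, find $\hat V\in\mathcal V$ with*
$$
C_{\rm HST}(U,\hat V)\le O(K)\min_{V\in\mathcal V}C_{\rm HST}(U,V)+\epsilon .
$$

*(c) If $U$ has at most $G$ two-qubit gates, find a $G$-gate circuit of cost at most $\epsilon$, using*
$$
O\Big(K\,\frac{G\log(nG/\epsilon)+\log(1/\delta)}\epsilon\Big)\ \text{calls}.
$$

*Proof.* Lemmas B.2 and B.3 give $F/\lambda^4=O(K)$. Part (a) follows from the second-moment bound in Lemma B.1, median of means, and a union bound. Part (b) follows from (B1) and Fact A.1.

For (c), two-qubit unitaries have an operator-norm $\eta$-net of size $(6/\eta)^{32}$ [17]. Choosing a location and an $(\eta/G)$-net point for each gate gives an $\eta$-net $\mathcal V$ of $G$-gate circuits, of size at most $(n^2(6G/\eta)^{32})^G$. Since $C_{\rm HST}(U,V)\le\|U-V\|_\infty^2$, it suffices to apply (b) with accuracy $\epsilon/2$ and with $\eta^2$ a small constant times $\epsilon/K$. $\square$

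Taking $\delta=\epsilon$ in (c) gives expected cost at most $2\epsilon$. A routine Fisher information argument shows that the GHZ rate is then optimal up to the logarithm.

**Proposition B.5 (Optimality).** *Let $G\le2^n$ exceed a sufficiently large constant, and let $\epsilon$ be below a sufficiently small one. Achieving expected cost $\epsilon$ on all $G$-gate unitaries takes $\Omega(G/\epsilon)$ experiments, even with adaptivity, ancillas, and arbitrary inputs and measurements.*

*Proof.* Take $J=2^j=\Theta(G)$. Let $\Pi_z=|1z\rangle\langle1z|$ act on $j+1$ qubits, for $z\in\{0,1\}^j$, and let
$$
U_\theta=I+\sum_z(e^{i\theta_z}-1)\Pi_z,\qquad\theta\in[-1,1]^J.
$$
This diagonal unitary needs $O(J)$ gates [19], which is at most $G$ for a suitable $J$. Half the diagonal entries of $U_\theta^\dagger U_{\theta'}$ equal one, and the cost is the variance of a uniform diagonal entry. Hence
$$
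C_{\rm HST}(U_\theta,U_{\theta'})\ge\frac1{4J}\sum_z|e^{i(\theta_z'-\theta_z)}-1|^2\ge\frac{\|\theta-\theta'\|^2}{6J}.
$$
Rounding the learner's output to the closest $U_{\hat\theta}$ multiplies the cost by at most four, so $\mathbb E\|\hat\theta-\theta\|^2\le24J\epsilon$.

One experiment has Fisher information at most $4\langle\Pi_z\rangle$ about $\theta_z$, where the expectation is in the input state. By the chain rule, the informations $I_z$ of $N$ adaptive experiments satisfy $\sum_zI_z\le4N$. Give the coordinates independent priors with density $\cos^2(\pi\theta_z/2)$. The van Trees inequality [18] states that $\mathbb E(\hat\theta_z-\theta_z)^2\ge1/(\mathbb EI_z+\pi^2)$. Summing and using convexity yields $24J\epsilon\ge J^2/(4N+\pi^2J)$, which proves the claim. $\square$

### 3. Remarks on the computational complexity

The experiments do not depend on the model class, and their settings can be sampled in nearly linear time. Training in Theorem B.4(c) searches an exponentially large net. Under standard cryptographic assumptions, no polynomial-time learner exists for general polynomial-size circuits, even with unrestricted experiments [2].

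## Appendix C: Shallow experiments fail with local gates or product inputs

Single out one *flag* qubit. For a unitary $W$ on the others, define
$$
U_\pm=|0\rangle\langle0|\otimes I\pm|1\rangle\langle1|\otimes W.\tag{C1}
$$
These satisfy $\mathrm{Tr}[U_+^\dagger U_-]=0$. They map an input $\alpha_0|0\rangle|\psi_0\rangle+\alpha_1|1\rangle|\psi_1\rangle$ to $\alpha_0|\chi_0\rangle\pm\alpha_1|\chi_1\rangle$, where
$$
|\chi_0\rangle=|0\rangle|\psi_0\rangle,\qquad|\chi_1\rangle=|1\rangle W|\psi_1\rangle
$$
are unit vectors. Inputs with $\alpha_0\alpha_1=0$ reveal nothing, and we disregard them.

For a POVM $\{E_x\}$, let $\mathcal I(v)=\sum_x|\langle\chi_0|E_x|v\rangle|$. This is a seminorm in $v$. By Cauchy–Schwarz, for a unit vector $v$ it is at most the coefficient BC of the outcome distributions on $\chi_0$ and $v$. In particular, $\mathcal I(v)\le\|v\|$ for all $v$.

**Lemma C.1 (Reduction).** *Suppose $\mathcal I(\chi_1)\le\xi$ for every allowed experiment. An adaptive learner that identifies the target in $\{U_+,U_-\}$, or attains cost below $1/2$, with probability at least $2/3$ needs at least $1/(3\xi)$ calls.*

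*Proof.* Bessel's inequality gives $C_{\rm HST}(U_+,V)+C_{\rm HST}(U_-,V)\ge1$, so a model of cost below $1/2$ identifies the target. In one experiment the two outcome distributions satisfy
$$
\mathrm{TV}=2\sum_x\big|\mathrm{Re}\big(\bar\alpha_0\alpha_1\langle\chi_0|E_x|\chi_1\rangle\big)\big|\le\mathcal I(\chi_1)\le\xi .
$$
Couple the two runs of the learner. While their records agree, they choose the same experiment, and the next outcomes differ with probability at most $\xi$. After $N$ calls the records have total variation distance at most $N\xi$, and this must be at least $1/3$. $\square$

### 1. Warm-up: geometrically local circuits

**Theorem C.2 (Formal version of Theorem 3).** *For each $\nu$ there is a constant $c_\nu$ with the following property. Place $n$ qubits on a $\nu$-dimensional cubic grid with equal sides, and let $D\ge1$. Allow any input prepared from $|0^n\rangle$ by a nearest-neighbor circuit of depth $D$. Allow any such circuit followed by a computational basis measurement. There are unitaries $U_\pm$ with at most $c_\nu^{D^\nu}n$ gates for which the tasks of Lemma C.1 require at least $\frac16\exp(n/c_\nu^{D^\nu})$ calls.*

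*Proof.* **Construction.** Let $s=c_0D$, $q=s^\nu$ and $Q=2^q$, where the integer $c_0$ is large in terms of $\nu$. In particular, assume $(s+2D)^\nu-(s-2D)^\nu\le q/12$. If $n=O(q)$, the claim holds with $W=I$ once $c_\nu$ is large enough. Otherwise choose $m=\Omega(n/q)$ cubic cells of side $s$, at distance greater than $2D$ from each other and from the flag. Let $W$ apply a unitary $V$, chosen below, to every cell.

The backward light cones of the cells and the flag are disjoint, so their joint input state is a tensor product. The cells are therefore in a state $\bigotimes_c\rho_c$ under $\chi_0$, and in $\bigotimes_cV\rho_cV^\dagger$ under $\chi_1$. Each $\rho_c$ is a marginal of a pure state on the $D$-neighborhood of its cell, so its rank is at most $R=Q^{1/12}$.

Keep only the outcomes in the central cube of side $s-2D$ in each cell. They define a projective measurement $\{E_x\}$ on that cell, with $Q/r$ outcomes of equal rank $r\le R$. Different cells give independent outcomes. It remains to find $V$ such that
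$$
f(V)=\sum_x\big|\mathrm{Tr}[E_x(V\rho V^\dagger-\rho)]\big|
$$
is large for every pair $(\rho,\{E_x\})$ that can arise.

**Choice of $V$.** Fix such a pair, draw $V$ from Haar measure, and let $X=\mathrm{Tr}[E_xV\rho V^\dagger]$ and $Y=X-\mathbb EX$. The second Haar moment gives
$$
\mathbb EY^2=\frac{(r-r^2/Q)(\mathrm{Tr}\rho^2-1/Q)}{Q^2-1}\ge\frac r{4RQ^2}.
$$
In the eigenbases of $E_x$ and $\rho$, the variable $X$ is a nonnegative combination of terms $|V_{ij}|^2$ with total weight $r$. Since $\mathbb E|V_{ij}|^8\le24/Q^4$, Minkowski's inequality gives $(\mathbb EY^4)^{1/4}\le4r/Q$. By Hölder's inequality,
$$
\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac1{128R^{3/2}r^{1/2}Q}.
$$
For every constant $y$ we have $\mathbb E|X-y|\ge\mathbb E|Y|/2$. Summing over outcomes gives
$$
\mathbb Ef\ge\frac1{256R^3}=4\tau,\qquad\tau:=\frac{Q^{-1/4}}{1024}.
$$
The function $f$ is $2$-Lipschitz, so Fact A.3 gives $\Pr[f<2\tau]\le e^{-\Omega(\sqrt Q)}$.

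The pair $(\rho,\{E_x\})$ depends on $O(q^2)$ gates. Rounding each gate to a net of precision $\Theta(\tau/q^2)$ changes $f$ by at most $\tau$, uniformly in $V$. Including gate locations, there are $e^{O(q^3)}$ rounded choices. For large $c_0$, a union bound yields one $V$ with $f(V)\ge\tau$ for all pairs.

Each cell then contributes total variation distance at least $\tau/2$. Hence $\mathcal I(\chi_1)\le e^{-m\tau^2/8}$ in every experiment, and $m\tau^2=n/2^{O(q)}$. Each controlled $V$ needs $2^{O(q)}$ gates [19]. Lemma C.1 completes the proof. $\square$

### 2. General connectivity

Call a measurement *$\ell$-shallow* if it consists of an $n$-qubit unitary $\Gamma$ followed by a tensor product of single-qubit POVMs, and there are sets of qubits $S_1,\dots,S_n$ such that:

- $\Gamma^\dagger O\Gamma$ is supported on $S_j$ for every operator $O$ on qubit $j$;
- $|S_j|\le\ell$ for all $j$, and each qubit lies in at most $\ell$ of the sets.

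**Theorem C.3 (Formal version of Theorem 2).** *There is a universal constant $c_*$ with the following property. For all $n\ge2$ and $\ell\ge1$, there are unitaries $U_\pm$ with at most $c_*^\ell n$ gates for which the tasks of Lemma C.1 require at least $\frac16\exp(n/c_*^\ell)$ calls, given arbitrary product inputs and $\ell$-shallow measurements.*

The measurement can now join qubits from any cells, so we cannot treat the cells separately. Instead we make $W$ send every product input to a superposition of well-spread product states. Set
$$
\kappa=\frac{6^{-\ell}}{288\,\ell^2},\qquad b=c_0\ell,\qquad q=b/\kappa,
$$
where $c_0$ is a large even constant. Let $\{|\beta_\tau\rangle\}_{\tau\in\{0,1\}^b}$ be the Bell basis on $b/2$ pairs of qubits.

**Lemma C.4 (Rotations that no product input can control).** *There are single-qubit Cliffords $R_i(\tau)$, for $1\le i\le q$ and $\tau\in\{0,1\}^b$, with the following property. Let $\varphi$ be any pure product state of $b$ qubits, and draw $\tau$ with probability $w_\tau=|\langle\beta_\tau|\varphi\rangle|^2$. For every set $S$ of at most $\ell$ indices, $(R_i(\tau))_{i\in S}$ takes each of its $24^{|S|}$ possible values with probability at least $\frac12\,24^{-|S|}$.*

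*Proof.* Choose the $R_i(\tau)$ independently and uniformly, and put $\eta=24^{-\ell}/4$. A product state has squared overlap at most $1/2$ with a Bell state, so $\sum_\tau w_\tau^2\le2^{-b/2}$.

Fix $\varphi$, $S$ and a value. Its probability is a $w$-weighted sum of independent indicators with mean $24^{-|S|}$. By Hoeffding's inequality, it falls more than $\eta$ below its mean with probability at most $\exp(-2\eta^22^{b/2})$. For $c_0\ge40$, this is at most $\exp(-2^{b/4}/8)$.

Product states have a trace-distance $\eta$-net of size $O(b/\eta)^{2b}=e^{O(b^2)}$. There are at most $(24q+1)^\ell=e^{O(b^2)}$ choices of $S$ and a value. For large $c_0$ the union bound succeeds. Passing from the net to all product states loses at most another $\eta$. $\square$

*Proof of Theorem C.3.* If $n<4\ell(b+q)$, the claim holds with $W=I$ once $c_*$ is large enough. Assume otherwise.

**Construction.** Form $m=\lfloor(n-1)/(b+q)\rfloor$ cells, each with $b$ address qubits and $q$ data qubits. In (C1), let $W$ apply to each cell the unitary
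$$
V=\sum_\tau|\tau\rangle\langle\beta_\tau|\otimes R_1(\tau)\otimes\cdots\otimes R_q(\tau).
$$
A controlled $V$ consists of $O(b)$ gates for the change of basis and $q2^b$ single-qubit gates with $b+1$ controls. Each of the latter needs $O(b^2)$ gates without ancillas [19]. Thus $U_\pm$ have $2^{O(\ell)}n$ gates.

Fix an experiment. We may assume that the input is pure and that the single-qubit POVMs have rank one, since the learner can simulate the other cases by randomizing and merging outcomes. Then $\chi_0$ is a product state, and
$$
|\chi_1\rangle=\sum_t\gamma_t|\Phi_t\rangle,\qquad t=(\tau_1,\dots,\tau_m).
$$
The $\Phi_t$ are orthonormal product states. In $\Phi_t$, cell $c$ has address $|\tau_c\rangle$, and its data qubits have been rotated by the $R_i(\tau_c)$. Under the distribution $|\gamma_t|^2$, the $\tau_c$ are independent and each is distributed as in Lemma C.4.

**Independent outputs.** At most $\kappa n+b+q\le n/(2\ell)$ qubits are not data qubits. So at least $n/2$ of the sets $S_j$ contain only data qubits. Each set meets at most $\ell^2$ sets, counting itself. Greedy selection gives a set $J$ of at least $n/(2\ell^2)$ outputs whose sets $S_j$ are disjoint and contain only data qubits. On any product state, the outcomes in $J$ are independent.

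Write the POVM on output $j$ as $\{w_i(I+\vec n_i\cdot\vec\sigma)\}_i$, with unit vectors $\vec n_i$, $\sum_iw_i=1$ and $\sum_iw_i\vec n_i=0$. The matrix $\sum_iw_i\vec n_i\vec n_i^{\,T}$ has a unit eigenvector $\vec e$ with eigenvalue $\lambda_j\ge1/3$. The statistic $\vec n_i\cdot\vec e\in[-1,1]$ then has expectation $\lambda_j\langle O_j\rangle$, where
$$
O_j=\Gamma^\dagger(\vec e\cdot\vec\sigma)_j\Gamma .
$$
Let $\Delta_j(t)=\langle O_j\rangle_{\Phi_t}-\langle O_j\rangle_{\chi_0}$ and $Z(t)=\sum_{j\in J}\Delta_j(t)^2$. The distributions of outcome $j$ on $\Phi_t$ and $\chi_0$ have total variation distance at least $|\Delta_j(t)|/6$. By independence,
$$
\mathcal I(\Phi_t)\le e^{-Z(t)/72}.\tag{C2}
$$

**Most branches are distinguishable.** Each $O_j$ is traceless and squares to the identity. So $O_j=\sum_{P\ne I}o_PP$, with $\sum_P o_P^2=1$ and every $P$ supported on $S_j$. Suppose first that the Cliffords on $S_j$ were independent and uniform. The expectations $\langle P\rangle$ would then be centered and uncorrelated, with variance $3^{-|P|}$, where $|P|$ is the weight. This would give $\mathbb E\Delta_j^2\ge3^{-\ell}$.

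The set $S_j$ meets at most $\ell$ cells. By Lemma C.4, the actual law of its Cliffords dominates $2^{-\ell}$ times the uniform law. Hence $\mathbb E\Delta_j^2\ge6^{-\ell}$ for $j\in J$, and $\mathbb EZ\ge144\kappa n$.

Changing one $\tau_c$ affects at most $q$ terms of $Z$, each by at most $4$. McDiarmid's inequality and $mq\le n$ give
$$
\Pr[Z<72\kappa n]\le\exp\Big(-\frac{2(72\kappa n)^2}{16mq^2}\Big)\le e^{-648\kappa^2n/q}.\tag{C3}
$$

**Hardness of distinguishing $U_+$ and $U_-$.** Split $\chi_1$ according to whether $Z(t)<72\kappa n$. By (C3), the part with small $Z$ has norm at most $e^{-324\kappa^2n/q}$. On the other part, use the triangle inequality, (C2), and $\sum_t|\gamma_t|\le2^{mb/2}\le e^{\kappa n/2}$. This yields
$$
\mathcal I(\chi_1)\le e^{-324\kappa^2n/q}+e^{-\kappa n/2}\le2\exp(-n/c_*^\ell)
$$
for a universal $c_*$, because $1/\kappa$ and $q$ are $2^{O(\ell)}$. The bound holds for every allowed experiment, so Lemma C.1 completes the proof. $\square$
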